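# Overshoot and Recovery Time of the $\mathcal S$-$\mathcal{AB}$ Method with Network-Independent Diminishing Step-size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic $\mathcal{AB}$/push-pull method ($\mathcal S$-$\mathcal{AB}$) attains the centralized asymptotic rate and limit distribution with step-sizes $a/(k+b)^\alpha$ that ignore the mixing time $\tau$ of the network. We determine how long these guarantees take to apply. Let $s=3/2$ for lazy doubly stochastic weights and $s=2$ for general doubly stochastic weights. The worst-case error first climbs to $\exp(\Theta(\tau^{s/\alpha-1}))$. It recovers after $\Theta(\tau^{s/\alpha+(s-1)/(1-\alpha)})$ iterations if $1/2<\alpha<1$, and after $\exp(\Theta(\tau^{s-1}))$ iterations if $\alpha=1$. The Polyak–Ruppert average needs $\exp(\Theta(\tau^{s/\alpha-1}))$ iterations to reach its asymptotic regime. Among all nonincreasing, vanishing, nonsummable step-size sequences, the best exponent of the recovery time is $2+\sqrt3$ for lazy weights and $3+2\sqrt2$ in general. All lower bounds hold on directed rings whose agents share one fixed scalar cost and start at its minimizer.

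## I. Introduction

In distributed optimization, $n$ agents minimize the sum of their private costs by exchanging messages over a network. When the links are directed, a standard tool is the $\mathcal{AB}$/push-pull method of Xin and Khan [1] and Pu et al. [2]. It averages the decision variables with a row stochastic matrix and tracks the global gradient with a column stochastic matrix. Xin et al. [3] introduce its stochastic version $\mathcal S$-$\mathcal{AB}$, and Pu and Nedić [4] study stochastic gradient tracking with doubly stochastic weights.

Zhao and Liu [5] analyze $\mathcal S$-$\mathcal{AB}$ with step-size $\alpha_k=a/(k+b)^\alpha$. They prove that the iterates are bounded in mean square, that the mean square error is $\mathcal O(\alpha_k)$, and that the Polyak–Ruppert average is asymptotically normal. Their conditions on $a$ and $b$ involve no spectral gap, so one schedule serves every doubly stochastic network. This leads to a question: *what does it cost to ignore the network, and which schedule costs least?*

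Existing finite-time results do not answer it. The polynomial network bounds of Koloskova et al. [6], Liang et al. [7], Armacki et al. [8] and Alghunaim et al. [9] require a step-size or an offset fitted to the network. The stable step-size scales $\tau^{-3/2}$ and $\tau^{-2}$ that appear below can be read from the gain estimates in [9]. The untuned rate in [4, Corollary 2] has unspecified constants. The analysis of untuned gradient tracking by Li et al. [10] assumes bounded gradients, which excludes exponential growth.

For centralized stochastic gradient descent, a step-size that ignores the smoothness constant causes exponential growth followed by slow recovery; see Bach and Moulines [11] and Yang et al. [12]. We borrow this two-phase picture. In our setting the smoothness constant may be known, and the growth is caused by the network. It resembles the instability of second-order consensus on directed rings discussed by Tegling et al. [13].

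Write $\Lambda=\tau^{s/\alpha-1}$. Our contributions are the following.

- **The overshoot and the recovery time.** We prove an error bound for row and column stochastic weights with no condition linking the step-size to $\tau$, and we match it from below. The worst-case stability constant in [5, Lemma 2] is $e^{\Theta(\Lambda)}$. On the directed ring with weights $1/2$, the $\mathcal O(1/k)$ rate takes $e^{\Theta(n)}$ iterations to set in.
- **The onset of asymptotic normality.** The linear expansion behind the central limit theorem is accurate after $e^{C\Lambda}$ iterations. At $e^{c\Lambda}$ iterations, the normalized average can still be exponentially large with probability close to one.
- **The optimal schedule.** No nonincreasing, vanishing, nonsummable schedule avoids a stretched-exponential overshoot. The best recovery exponent in this class is attained by $\alpha=(3-\sqrt3)/2$ for lazy weights and by $\alpha=2-\sqrt2$ in general.

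The main difficulty is in the lower bounds. For identical quadratic costs, the unstable modes of a ring never affect the network average. We show that the instability survives a small nonlinearity, and that an asymmetric nonlinearity turns the oscillation into a one-sided error of the average.

Section II states the model and the assumptions. Section III contains the results, and Section IV evaluates them on the directed ring. Technical proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbf 1$ for the all-ones vector. For a random matrix $X$ with $m$ rows, $\|X\|_{\mathbb E}:=(\mathbb E\|X\|_F^2/m)^{1/2}$, where a vector of $\mathbb R^d$ counts as one row. We put $S_k:=\sum_{t<k}\alpha_t$. The relation $p\asymp q$ means $p=\Theta(q)$ as $\tau\to\infty$.

## II. Problem formulation and $\mathcal S$-$\mathcal{AB}$ method

The agents solve
$$\min_{x\in\mathbb R^d} f(x)=\sum_{j=1}^n f_j(x),\qquad f_j(x)=\mathbb E[g_j(x;\zeta_j)].$$
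The samples $\zeta_k=(\zeta_{1,k},\dots,\zeta_{n,k})$ are i.i.d. in $k$ and may be dependent across agents. Let $x_k,y_k,G_k\in\mathbb R^{n\times d}$ have rows $x_{i,k}$, $y_{i,k}$ and $\nabla g_i(x_{i,k};\zeta_{i,k})$.

**Algorithm 1 ($\mathcal S$-$\mathcal{AB}$).** Given a deterministic $x_0$, set $y_0=G_0$. For $k=0,1,\dots$, compute
$$x_{k+1}=Ax_k-\alpha_ky_k,\qquad y_{k+1}=By_k+G_{k+1}-G_k. \tag{1}$$

We state the assumptions quantitatively, so that networks of different sizes can be compared.

**Assumption 1 (objective function).** There are constants $L\ge\mu>0$ and $R>0$ such that, for all $i,x,x'$:

(i) $f/n$ is $\mu$-strongly convex with minimizer $x^*$, and $H=\nabla^2f(x^*)$ satisfies $\|\nabla f(x)-H(x-x^*)\|\le nL\|x-x^*\|^2$;

(ii) $\nabla g_i(x;\zeta_i)$ has mean $\nabla f_i(x)$, and
$$\mathbb E\|\nabla g_i(x;\zeta_i)-\nabla f_i(x)\|^2\le R^2,\qquad \mathbb E\|\nabla g_i(x;\zeta_i)-\nabla g_i(x';\zeta_i)\|^2\le L^2\|x-x'\|^2;$$

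(iii) $\|x_{i,0}-x^*\|\le R$ and $\|\nabla f_i(x^*)\|\le R$.

**Assumption 2 (weight matrices and networks).** $A$ is row stochastic and $B$ is column stochastic. There are nonnegative $u,v$ with $u^\top A=u^\top$, $Bv=v$ and $u^\top\mathbf 1=v^\top\mathbf 1=n$. Put $A_\infty=\mathbf 1u^\top/n$, $B_\infty=v\mathbf 1^\top/n$ and $\theta=u^\top v/n$. For some $M\ge1$, $\theta_0>0$, $\tau\ge2$ and $s\in\{3/2,2\}$:

(i) $\theta\ge\theta_0$, $\|A_\infty\|,\|B_\infty\|\le M$, and $\|A^t-A_\infty\|,\|B^t-B_\infty\|\le Me^{-t/\tau}$ for $t\ge0$;

(ii) $\|B^t-B^{t-1}\|\le M\tau^{s-3/2}t^{-1/2}e^{-t/(2\tau)}$ for $t\ge1$.

Every network admitted in [5] satisfies (i) for some constants. After enlarging $M$, condition (i) implies (ii) with $s=2$.

Sharpness is measured on two classes.

- $\mathcal W_2(\tau)$ consists of all pairs $A,B$ of doubly stochastic matrices, of any size and with positive diagonals, whose spectral-norm distance to $\mathbf 1\mathbf 1^\top/n$ is at most $1-1/\tau$.
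- $\mathcal W_{3/2}(\tau)$ consists of the *lazy* pairs in $\mathcal W_2(\tau)$, whose diagonal entries are all at least $1/2$.

The pairs in $\mathcal W_s(\tau)$ satisfy Assumption 2 with $M=3$ and $\theta_0=1$ (Appendix C).

Unless stated otherwise, the step-size is
$$\alpha_k=\frac a{(k+b)^\alpha},\quad \tfrac12<\alpha\le1,\quad b\ge1,\quad 0<\alpha_0\le1,\quad\text{and } a\theta_0\mu>1\text{ if }\alpha=1. \tag{2}$$
For $\theta_0=\theta$, the last condition is that of [5, Theorem 1] in our normalization. Positive constants $C,c$ may change from line to line. They depend only on $a,b,\alpha,\mu,L,R,M,\theta_0,s$, and **never on $n,d,\tau$ or $k$**. Define
$$e_k:=\|x_k-\mathbf 1x^{*\top}\|_{\mathbb E},\qquad \Lambda:=\tau^{s/\alpha-1},\qquad \gamma(\alpha):=\frac s\alpha+\frac{s-1}{1-\alpha}\quad(\alpha<1).$$
Then $\tau^{\gamma(\alpha)}=\Lambda^{1/(1-\alpha)}$. Since $\Lambda\ge\sqrt\tau$, fixed powers of $\tau$ can be absorbed into $e^{C\Lambda}$.

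In the proofs we translate so that $x^*=0$. Write $G_k=G^*+h_k+\epsilon_k$, where $G^*$ has rows $\nabla f_i(0)$ and $\epsilon_k$ is the gradient noise. The $\epsilon_k$ are martingale differences, and
$$\|G^*\|_{\mathbb E}\le R,\qquad \|h_k\|_{\mathbb E}\le Le_k,\qquad \|\epsilon_k\|_{\mathbb E}\le R. \tag{3}$$
The average $\bar\epsilon_k=\mathbf 1^\top\epsilon_k/n$ satisfies $\|\bar\epsilon_k\|_{\mathbb E}\le\sigma$, where $\sigma=R/\sqrt n$ if the agents sample independently and $\sigma=R$ otherwise. With $D_0=I$ and $D_t=B^t-B^{t-1}$, recursion (1) unrolls to
$$x_k=A^kx_0-\sum_{j<k}\alpha_jA^{k-1-j}y_j,\qquad y_k=\sum_{t\le k}D_{k-t}G_t. \tag{4}$$

## III. The overshoot, recovery time and asymptotic normality

We begin with the upper bound. The first lemma, proved in Appendix A, limits the growth while the step-size is too large for the network.

**Lemma 1.** Suppose that Assumptions 1 and 2 hold and that $\{\alpha_k\}\subset(0,1]$ is nonincreasing. Then
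$$e_k\le C\exp\Big(\frac C\tau\sum_{j<k}(\alpha_j\tau^s)^{2/3}\Big).$$

For the later phase we use the telescoping of the tracker, which is also exploited in [5], [7]. Define
$$r_k:=\sum_{t<k}(B^{k-1-t}-B_\infty)G_t,\qquad w_k:=\frac{u^\top}{n}(x_k+\alpha_kr_k),\qquad \chi_k:=\|x_k-\mathbf 1w_k\|_{\mathbb E}.$$
The vector $w_k$ depends only on samples drawn before time $k$.

**Lemma 2.** Suppose that Assumptions 1 and 2 and (2) hold. For all $k$,
$$w_{k+1}=w_k-\theta\alpha_k\big(\tfrac1n\nabla f(w_k)+\bar\epsilon_k+\xi_k\big), \tag{5}$$
where
$$\|\xi_k\|_{\mathbb E}\le L\chi_k+C\alpha_k\sum_{t\le k}e^{-(k-t)/\tau}(1+e_t). \tag{6}$$
For $k\ge\tau^{3/2}$,
$$\chi_k\le C\tau^{s-1/2}\alpha_k+C\tau^{s-1}\sum_{t<k}\alpha_te^{-(k-t)/(4\tau)}e_t. \tag{7}$$

*Proof.* **Step 1.** By (4), $y_k=B_\infty G_k+r_{k+1}-r_k$. Hence (5) holds with
$$\xi_k=\frac1n\sum_i\big(\nabla f_i(x_{i,k})-\nabla f_i(w_k)\big)+\frac{\alpha_k-\alpha_{k+1}}{\theta\alpha_k}\,\frac{u^\top r_{k+1}}n.$$
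Inequality (6) follows from (3) and $1-\alpha_{k+1}/\alpha_k\le\alpha/(k+b)\le\alpha_k/a$.

**Step 2.** Let $k\ge\tau^{3/2}$. Then $k/\tau\ge k^{1/3}$, so $e^{-k/(16\tau)}\le C\alpha_k^2$. Also $\alpha_t\le2\alpha_k$ for $t\ge k/2$. Splitting the sum at $k/2$ gives
$$\sum_{t<k}\alpha_t^pe^{-(k-t)/(8\tau)}\le C\tau\alpha_k^p,\qquad p=1,2. \tag{8}$$
By (4), $x_k-\mathbf 1w_k=(A^k-A_\infty)x_0-\sum_{t<k}Q_{k,t}G_t$, where
$$Q_{k,t}=\sum_{j=t}^{k-1}\alpha_j(A^{k-1-j}-A_\infty)D_{j-t}+\alpha_kA_\infty(B^{k-1-t}-B_\infty).$$
Assumption 2 yields
$$\|Q_{k,t}\|\le C\alpha_t\big(1+\tau^{s-3/2}\sqrt{k-t}\big)e^{-(k-t)/(2\tau)}\le C\alpha_t\tau^{s-1}e^{-(k-t)/(4\tau)}.$$
The terms $h_t$ therefore contribute the sum in (7). By orthogonality and (8), the noise contributes at most $R(\sum_t\|Q_{k,t}\|^2)^{1/2}\le C\tau^{s-1/2}\alpha_k$.

Since $\sum_{t\le j}D_{j-t}=B^j$ has norm at most $2M$, inequality (8) also gives $\|\sum_tQ_{k,t}\|\le C\tau\alpha_k$. This bounds the contribution of $G^*$, because $s-1/2\ge1$. The initial value contributes at most $Ce^{-k/\tau}\le C\alpha_k$. ∎

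Let $\nu=\theta_0\mu$. Put $\nu_1=\nu/2$ if $\alpha<1$ and $\nu_1=(\nu+1/a)/2$ if $\alpha=1$. In both cases $\nu_1<\nu$, and in the second $a\nu_1>1$.

**Theorem 1.** Suppose that Assumptions 1 and 2 and (2) hold. Then, for all $k\ge0$,
$$e_k\le C\sigma\sqrt{\alpha_k}+C\tau^{s-1/2}\alpha_k+\exp(C\Lambda-\nu_1S_k). \tag{9}$$
In particular, $e_k^2\le C\alpha_k$ for $k\ge C\tau^{\gamma(\alpha)}$ if $\alpha<1$, and for $k\ge\exp(C\tau^{s-1})$ if $\alpha=1$.

*Proof.* **Step 1.** Let $K$ be the first index with $\alpha_K\le c_0\tau^{-s}$, where the constant $c_0$ is fixed in Step 2. For small $c_0$ we have $\tau^{3/2}\le K\le(a\tau^s/c_0)^{1/\alpha}$. Moreover, using $\theta\le M^2$, all $k\ge K$ satisfy
$$\theta L\alpha_k\le\tfrac12,\qquad \nu_1\alpha_k\le\tfrac1{16\tau},\qquad \alpha_{k+1}\ge(1-\nu_1\alpha_k)\alpha_k. \tag{10}$$
Furthermore,
$$S_K\le\frac1\tau\sum_{j<K}(\alpha_j\tau^s)^{2/3}\le C\tau^{2s/3-1}K^{1-2\alpha/3}\le C\Lambda.$$
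By Lemma 1 and the definition of $w_K$, some $P=e^{C\Lambda}$ bounds $e_0,\dots,e_K$ and $\|w_K\|_{\mathbb E}$.

**Step 2.** For a constant $C_0\ge1$, define
$$\psi_k=C_0\big(\sigma\sqrt{\alpha_k}+\tau^{s-1/2}\alpha_k\big)+Pe^{-\nu_1(S_k-S_K)}\qquad(k\ge K),$$
and $\psi_t=\psi_K$ for $t<K$. By (10), $\psi_{k+1}\ge(1-\nu_1\alpha_k)\psi_k$ for $k\ge K$. Hence $\psi_t\le e^{(k-t)/(8\tau)}\psi_k$ whenever $t\le k$.

We prove by induction on $k\ge K$ that $\|w_k\|_{\mathbb E}\le\psi_k$ and that $e_t\le2\psi_t$ for $t<k$. Step 1 gives the case $k=K$. Assume the claim at $k$, and let $C'$ denote constants independent of $c_0$ and $C_0$. By (7) and (8),
$$\chi_k\le C'(C_0^{-1}+\tau^s\alpha_k)\psi_k\le C'(C_0^{-1}+c_0)\psi_k.$$
If $C_0^{-1}+c_0$ is small, this gives $e_k\le\|w_k\|_{\mathbb E}+\chi_k\le2\psi_k$. Then (6) gives
$$\|\xi_k\|_{\mathbb E}\le L\chi_k+C'\tau\alpha_k(1+\psi_k)\le C'(C_0^{-1}+c_0)\psi_k.$$

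A gradient step on $f/n$ of length $\theta\alpha_k\le1/L$ contracts the distance to $x^*$ by the factor $1-\theta\mu\alpha_k$. The noise $\bar\epsilon_k$ is orthogonal to functions of $w_k$. Therefore (5) implies
$$\begin{aligned}\|w_{k+1}\|_{\mathbb E}&\le\sqrt{(1-\nu\alpha_k)^2\psi_k^2+\theta^2\alpha_k^2\sigma^2}+\theta\alpha_k\|\xi_k\|_{\mathbb E}\\&\le\big(1-\nu\alpha_k+C'(C_0^{-1}+c_0)\alpha_k\big)\psi_k,\end{aligned}$$
where we used $\sigma^2\alpha_k\le\psi_k^2/C_0^2$ and $1-\nu\alpha_k\ge1/2$. Fix $C_0$ large and $c_0$ small, so that $C'(C_0^{-1}+c_0)\le\min\{1,\nu-\nu_1\}$. The induction closes. Since $S_K\le C\Lambda$, we obtain (9) for all $k$.

**Step 3.** If $\alpha<1$, then $S_k\ge ck^{1-\alpha}$. For $k\ge C\tau^{\gamma(\alpha)}$ with $C$ large, the last term of (9) is thus at most $e^{-\nu_1S_k/2}\le C\alpha_k$. Also $\tau^{2s-1}\alpha_k\le C$, because $\alpha\gamma(\alpha)\ge2s-1$.

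If $\alpha=1$, then $e^{-\nu_1S_k}\le C\alpha_k$, so $e_k\le C\sqrt{\alpha_k}+e^{C\Lambda}\alpha_k$ with $\Lambda=\tau^{s-1}$. The last assertion follows in both cases. ∎

We now show that the exponential term in (9) cannot be removed. For a small absolute constant $\eta\in(0,1/2)$, take $d=1$ and
$$\nabla g_i(x;\zeta_i)=x+\eta\varphi(x)+\zeta_i,\qquad \varphi(x)=\sqrt{1+x^2}-1,\qquad x_{i,0}=x^*=0, \tag{11}$$
with independent standard normal $\zeta_{i,k}$. This problem satisfies Assumption 1 with $\mu=1/2$, $L=2$ and $R=1$. It also satisfies the assumptions on the objective in [5].

Let $\Pi$ be the cyclic shift on $n$ nodes. For $0<\omega\le1/2$, set
$$A=B=W:=\omega I+(1-\omega)\Pi,\qquad \delta:=2\omega(1-\omega)\sin^2\frac\pi n,\qquad \alpha_{\rm c}:=4\omega\delta\sin\frac\pi n. \tag{12}$$
Then $\|W-\mathbf 1\mathbf 1^\top/n\|=\sqrt{1-2\delta}\le1-\delta$, and
$$2\delta^2\le\alpha_{\rm c}\le2\pi\delta/n,\qquad n\le3\delta^{-1/2}. \tag{13}$$
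Call $\{k_0,\dots,k_1\}$ a *window* of length $N=k_1-k_0+1$ if $|\alpha_k/\alpha_{\rm c}-1|\le\eta$ for all $k$ in it. Let $\phi\in\mathbb R^n$ be the unit vector with entries $\sqrt{2/n}\cos(2\pi j/n)$. The next lemma, proved in Appendix B, fixes $\eta$.

**Lemma 3.** There are absolute constants $\eta,c>0$ with the following property. Let $n\ge1/\eta$, and let $\{k_0,\dots,k_1\}$ be a window of length $N\ge3$. Consider two runs $x,x'$ of (1) on (11)–(12) whose samples agree, except that $\zeta_{k_0}-\zeta'_{k_0}=t\phi$. Then
$$\max_{k\in\{k_1-1,k_1\}}\|x_k-x'_k\|\ge c\,\delta^2|t|\,e^{\delta N/4}.$$

The sign of $\varphi$ transfers this growth to the average $\bar x_k=\frac1n\sum_ix_{i,k}$.

**Lemma 4.** In the setting of Lemma 3, let $\{\alpha_k\}\subset(0,1]$ be nonincreasing. Suppose that $\delta N\ge C_1\log(1/\delta)$ for a large absolute constant $C_1$. Then $\bar x_k=\ell_k-J_k$, where $\mathbb E\ell_k=0$, $\mathbb E\ell_k^2\le1$ and $J_k\ge0$. With probability at least $1-e^{-\delta N/16}$,
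$$J_k\ge\exp\big(\delta N/16-2(S_k-S_{k_1})\big)\qquad\text{for all }k>k_1. \tag{14}$$
Consequently, for $k>k_1$,
$$e_k\ge|\mathbb E\bar x_k|\ge\tfrac12\exp\big(\delta N/16-2(S_k-S_{k_1})\big). \tag{15}$$

*Proof.* **Step 1.** Let $Z=\max\{\|x_{k_1-1}\|,\|x_{k_1}\|\}$. The coordinate $\langle\zeta_{k_0},\phi\rangle$ is standard normal and independent of the remaining noise. Condition on the remaining noise. By Lemma 3, the values of this coordinate for which $Z\le e^{\delta N/8}$ form a set of diameter at most $C\delta^{-2}e^{-\delta N/8}$. Thus
$$\mathrm P(Z\le e^{\delta N/8})\le C\delta^{-2}e^{-\delta N/8}\le e^{-\delta N/16}.$$

**Step 2.** Since $\mathbf 1^\top W=\mathbf 1^\top$ and $\mathbf 1^\top y_k=\mathbf 1^\top G_k$, we have $\bar x_k=\ell_k-J_k$, where $\ell_0=J_0=0$ and
$$\ell_{k+1}=(1-\alpha_k)\ell_k-\frac{\alpha_k}n\sum_i\zeta_{i,k},\qquad J_{k+1}=(1-\alpha_k)J_k+\frac{\eta\alpha_k}n\sum_i\varphi(x_{i,k}).$$
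The moment claims for $\ell_k$ follow by induction, and $J_k\ge0$ because $\varphi\ge0$.

Suppose that $Z>e^{\delta N/8}$, and choose $j\in\{k_1-1,k_1\}$ with $\|x_j\|=Z$. By $\varphi(x)\ge|x|-1$ and (13),
$$J_{j+1}\ge\eta\delta^2(Z/n-1)\ge e^{\delta N/16}.$$
For $k\ge k_1$ we have $\alpha_k\le2\alpha_{\rm c}\le1/2$, so $J_{k+1}\ge e^{-2\alpha_k}J_k$. This proves (14). Inequality (15) follows from $|\mathbb E\bar x_k|=\mathbb EJ_k$. ∎

For large $\tau$, we choose a ring in $\mathcal W_s(\tau)$ as follows.

- If $s=3/2$, take $\omega=1/2$ and the largest $n$ with $\delta\ge1/\tau$.
- If $s=2$, take $n=\lceil1/\eta\rceil$ and the $\omega\le1/2$ with $\delta=1/\tau$.

In both cases (12) gives, as $\tau\to\infty$,
$$\delta\tau\to1,\qquad \alpha_{\rm c}\tau^s\to\vartheta_s, \tag{16}$$
where $\vartheta_{3/2}=2\sqrt2$ and $\vartheta_2=2/\sin(\pi/\lceil1/\eta\rceil)$.

Fix $\mu\le1/2$, $L\ge2$ and $R\ge1$. For a given schedule, let $\mathcal E_k(\tau)$ be the supremum of $e_k$ over all problems satisfying Assumption 1 and all networks in $\mathcal W_s(\tau)$. Define the *overshoot* and the *recovery time* by
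$$U(\tau):=\sup_k\mathcal E_k(\tau),\qquad T(\tau):=\inf\{k:\mathcal E_j(\tau)\le1\text{ for all }j\ge k\}.$$

**Theorem 2.** Let the step-size satisfy (2) with $\theta_0=1$. Then $\log U(\tau)\asymp\tau^{s/\alpha-1}$, and
$$T(\tau)\asymp\tau^{\frac s\alpha+\frac{s-1}{1-\alpha}}\quad\text{if }\alpha<1,\qquad \log T(\tau)\asymp\tau^{s-1}\quad\text{if }\alpha=1.$$

*Proof.* The upper bounds follow from Theorem 1.

On the chosen ring, (16) shows that the maximal window has $N\asymp k_1\asymp\tau^{s/\alpha}$. Hence $\delta N\asymp\Lambda\gg\log\tau$, and Lemma 4 applies. Inequality (15) at $k=k_1+1$ gives $U(\tau)\ge e^{c\Lambda}$.

If $\alpha<1$, then $S_k\le Ck^{1-\alpha}$, and we take $k=\lfloor c'\tau^{\gamma(\alpha)}\rfloor$. If $\alpha=1$, then $S_k\le1+a\log k$, and we take $k=\lfloor e^{c'\Lambda}\rfloor$. In both cases $k>k_1$ for large $\tau$. For a small constant $c'$, the right side of (15) then exceeds one, so $T(\tau)>k$. ∎

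For $\alpha<1$ the transition is abrupt. The worst-case mean square error is exponentially large at time $c\tau^{\gamma(\alpha)}$, and it is at most $C\alpha_k$ from time $C\tau^{\gamma(\alpha)}$ on. The lower bound is a bias, and by the symmetry of the ring every agent has the same bias.

The Polyak–Ruppert average retains the overshoot for much longer. Define
$$\mathcal R_{i,k}:=\frac1{\sqrt k}\sum_{t<k}(x_{i,t}-x^*)+\frac1{\sqrt k}\sum_{t<k}H^{-1}\sum_{j=1}^n\nabla g_j(x^*;\zeta_{j,t}).$$
The second term is a normalized sum of centered i.i.d. vectors that do not involve $A$ or $B$. Its limit is the normal law of [5, Theorem 2].

**Theorem 3.** Let the step-size satisfy (2) with $\alpha<1$.

(i) Under Assumptions 1 and 2, for all $k\ge1$,
$$\frac1n\sum_i\mathbb E\|\mathcal R_{i,k}\|\le e^{C\Lambda}\big(k^{1/2-\alpha}+k^{(\alpha-1)/2}\big).$$

(ii) For (11) on the chosen ring, all large $\tau$, and $C\tau^{s/\alpha}\le k\le e^{c\Lambda}$,
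$$\mathrm P\Big(\frac1{\sqrt k}\sum_{t<k}(\bar x_t-x^*)\le-e^{c\Lambda}\Big)\ge1-e^{-c\Lambda}.$$

*Proof.* (i) Since $e^{-\nu_1S_t}\le C\alpha_t$, Theorem 1 gives $e_t\le e^{C\Lambda}\sqrt{\alpha_t}$. By (7) and (8), $\chi_t\le e^{C\Lambda}\alpha_t$ for $t\ge\tau^{3/2}$. For smaller $t$ the same bound follows from the definition of $\chi_t$, because $\alpha_t\ge c\tau^{-3/2}$. Together with (6), this gives
$$\|w_t\|_{\mathbb E}\le e^{C\Lambda}\sqrt{\alpha_t},\qquad \|\xi_t\|_{\mathbb E}\le e^{C\Lambda}\alpha_t.$$

Following Polyak and Juditsky [14], rewrite (5) as
$$\frac Hnw_t+\bar\epsilon_t^*=\frac{w_t-w_{t+1}}{\theta\alpha_t}-(\bar\epsilon_t-\bar\epsilon_t^*)-\xi_t-\frac{\nabla f(w_t)-Hw_t}n,$$
where $\bar\epsilon_t^*=\frac1n\sum_j\nabla g_j(x^*;\zeta_{j,t})$. Sum over $t<k$ and take expected norms.

- By summation by parts and $\alpha_t^{-1}-\alpha_{t-1}^{-1}\le Ct^{\alpha-1}$, the first term on the right contributes at most $e^{C\Lambda}k^{\alpha/2}$.
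- The second term is a martingale difference with $\|\bar\epsilon_t-\bar\epsilon_t^*\|_{\mathbb E}\le Le_t$. It contributes at most $e^{C\Lambda}k^{(1-\alpha)/2}$.
- By Assumption 1(i), the last two terms contribute at most $e^{C\Lambda}k^{1-\alpha}$.

Replacing $w_t$ by $x_{i,t}$ costs at most $\sum_{t<k}\chi_t\le e^{C\Lambda}k^{1-\alpha}$ on average over $i$. Since $\|(H/n)^{-1}\|\le1/\mu$, dividing by $\sqrt k$ proves (i).

(ii) Take the window used for Theorem 2, put $V=\delta N/16\asymp\Lambda$, and let $k_1+2\le k\le e^{V/2}$. By (14), with probability at least $1-e^{-V}$,
$$k^{-1/2}\sum_{t<k}J_t\ge k^{-1/2}J_{k_1+1}\ge e^{3V/4-1}.$$
The variable $k^{-1/2}\sum_{t<k}\ell_t$ has second moment at most $k$. It therefore exceeds $e^{V/2}$ with probability at most $e^{-V/2}$. Since $\bar x_t=\ell_t-J_t$, (ii) follows. ∎

A faster decay shortens the unstable phase but slows the recovery. The last theorem shows that schedules other than power laws cannot improve on the best balance.

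**Theorem 4.** Let $\{\alpha_k\}\subset(0,1]$ be any nonincreasing sequence, independent of $\tau$, with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Then
$$\limsup_{\tau\to\infty}\frac{\log\log U(\tau)}{\log\tau}\ge s-1,\qquad \limsup_{\tau\to\infty}\frac{\log T(\tau)}{\log\tau}\ge\gamma_s^*:=\big(\sqrt s+\sqrt{s-1}\big)^2.$$
The step-size (2) attains the first bound with $\alpha=1$ and the second with $\alpha=\sqrt s/(\sqrt s+\sqrt{s-1})$. Explicitly,
$$\gamma^*_{3/2}=2+\sqrt3\ \text{ at }\ \alpha=\frac{3-\sqrt3}2,\qquad \gamma^*_2=3+2\sqrt2\ \text{ at }\ \alpha=2-\sqrt2.$$

*Proof.* By the Cauchy–Schwarz inequality, $\gamma(\alpha)\ge\gamma_s^*$ on $(0,1)$, with equality at the stated $\alpha$. Attainment thus follows from Theorem 2. In the rest of the proof, constants may depend on the schedule and on the auxiliary exponents.

**Step 1.** For $j\ge0$, put
$$z_j=(1-\eta/2)^j,\qquad N_j=\#\{k:z_{j+1}<\alpha_k\le z_j\},\qquad q=\limsup_{j\to\infty}\frac{\log(1+N_j)}{\log(1/z_j)}.$$
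Since $\sum_jN_jz_j\ge\sum_k\alpha_k=\infty$, we have $q\ge1$.

Let $\tau_j=(\vartheta_s/z_j)^{1/s}$. By (16), the ring chosen for $\tau_j$ satisfies $\alpha_{\rm c}/z_j\to1$. The indices counted by $N_j$ are consecutive, so they form a window when $j$ is large.

Fix $q'\in(1/s,q)$. For infinitely many $j$ we have $N_j\ge z_j^{-q'}$, and hence $\delta N_j\ge c\tau_j^{sq'-1}$. For all large such $j$, inequality (15) at $k=k_1+1$ gives
$$\log U(\tau_j)\ge c\tau_j^{sq'-1},\qquad T(\tau_j)>k_1+1\ge N_j\ge c\tau_j^{sq'}.$$
Letting $q'\uparrow q$ proves the first bound. It also proves the second when $q=\infty$.

**Step 2.** Let $q<\infty$ and fix $q''>q$. If $z_{j+1}<\alpha_k\le z_j$, then
$$k+1\le\sum_{i\le j}N_i\le Cz_j^{-q''}\le C\alpha_k^{-q''}.$$
Hence $\alpha_k\le C(k+1)^{-1/q''}$ and $S_k\le Ck^{1-1/q''}$.

Take $j$ as in Step 1. If $T(\tau_j)$ is finite, (15) at $k=T(\tau_j)$ gives $2S_k\ge\delta N_j/16-\log2$. In every case, therefore,
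$$T(\tau_j)\ge c\,\tau_j^{(sq'-1)/(1-1/q'')}.$$
As $q',q''\to q$, the exponent tends to $\infty$ if $q=1$, and to $\gamma(1/q)\ge\gamma_s^*$ if $q>1$. ∎

## IV. Example: the directed ring

The degree-based weight rule in the experiments of [5], applied to a one-way ring without additional links, gives $A=B=(I+\Pi)/2$. Here $s=3/2$ and $\tau\asymp n^2$. For problem (11), the results above give $\Lambda\asymp n^{3/\alpha-2}$ and, for $\alpha<1$, a recovery time of order $n^{3/\alpha+1/(1-\alpha)}$. Table I lists the resulting orders. The value $\alpha=0.6$ is the one used for ridge regression in [5].

**Table I.** Orders as $n\to\infty$ on the directed ring.

| $\alpha$ | Overshoot | Recovery time | Onset of normality |
|---|---|---|---|
| $0.6$ | $e^{\Theta(n^3)}$ | $\Theta(n^{7.5})$ | $e^{\Theta(n^3)}$ |
| $(3-\sqrt3)/2\approx0.634$ | $e^{\Theta(n^{1+\sqrt3})}$ | $\Theta(n^{4+2\sqrt3})$ | $e^{\Theta(n^{1+\sqrt3})}$ |
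| $3/4$ | $e^{\Theta(n^2)}$ | $\Theta(n^8)$ | $e^{\Theta(n^2)}$ |
| $1$ | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ | not covered |

With $\eta=0$ in (11), the average $\bar x_k$ would be exactly centralized stochastic gradient descent and would satisfy $\mathbb E\bar x_k^2\le1$ for all $k$. Tests on identical quadratic costs therefore cannot reveal the bias behind these recovery times.

The constants in our bounds are not optimized. The lower bounds concern Algorithm 1 without projection, clipping or restarts, and Theorem 4 does not cover non-monotone or adaptive step-sizes.

## Appendix A. Proof of Lemma 1

For a constant $C_2\ge1$, put
$$\rho_j=C_2(\alpha_j\tau^{s-3/2})^{2/3}=\frac{C_2}\tau(\alpha_j\tau^s)^{2/3},\qquad E_k=\exp\Big(\sum_{j<k}\rho_j\Big).$$
Let $C_3=2MR+1$. We show by induction that $1+e_k\le C_3E_k$. This is clear for $k=0$.

Assume it for all indices below $k$, and let $j<k$. Since $\rho_j$ is nonincreasing, $E_{j-l}\le E_je^{-l\rho_j}$. By (3), (4) and Assumption 2(ii),
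$$\|y_j\|_{\mathbb E}\le CC_3E_j\Big(1+\tau^{s-3/2}\sum_{l\ge1}l^{-1/2}e^{-l\rho_j}\Big)\le CC_3E_j\big(1+\tau^{s-3/2}\rho_j^{-1/2}\big),$$
with $C$ independent of $C_2$. We have $\alpha_j\le\rho_j/C_2$ and $\alpha_j\tau^{s-3/2}\rho_j^{-1/2}=\rho_j/C_2^{3/2}$. For large $C_2$, it follows that
$$2M\alpha_j\|y_j\|_{\mathbb E}\le C_3\rho_jE_j\le C_3(E_{j+1}-E_j).$$
Finally, (4) and $\|A^t\|\le2M$ give $1+e_k\le C_3+C_3(E_k-1)=C_3E_k$. ∎

## Appendix B. Proof of Lemma 3

We use the invariant cone argument of hyperbolic dynamics. Here $C$ denotes absolute constants independent of $\eta$, and a superscript $+$ denotes the next iterate.

**Step 1.** Put $\tilde y_k=y_k-G_k$. Then $\mathbf 1^\top\tilde y_k=0$, and the differences between the two runs satisfy
$$\Delta x^+=W\Delta x-\alpha_k(\Delta\tilde y+\Delta G),\qquad \Delta\tilde y^+=W\Delta\tilde y+(W-I)\Delta G.$$
At time $k_0$, $\Delta x=\Delta\tilde y=0$ and $\Delta G=t\phi$. At later times $\Delta G=\Delta x+h$ with $\|h\|\le\eta\|\Delta x\|$, since $\varphi$ is 1-Lipschitz.

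The unitary Fourier transform diagonalizes $W$, with eigenvalues $\lambda_m=\omega+(1-\omega)e^{2\pi\mathrm im/n}$ for $m\in\mathbb Z/n\mathbb Z$. For $m\ne0$, put $\varrho_m=|\sin(\pi m/n)|/\sin(\pi/n)\ge1$, and let $\kappa_m$ be the principal square root of $\alpha_{\rm c}(1-\lambda_m)$. Then
$$|\lambda_m|^2=1-2\delta\varrho_m^2,\qquad |\kappa_m|=2\delta\sqrt{\varrho_m}.$$
By (13), $\alpha_k\le2\pi\eta|\kappa_m|$ on the window.

Let $p_m$ and $\hat h_m$ be the Fourier coefficients of $\Delta x$ and $h$. For $m\ne0$, let $q_m$ be that of $\Delta\tilde y$ multiplied by $-\alpha_{\rm c}/\kappa_m$. For $k_0<k\le k_1$,
$$p_m^+=\lambda_mp_m+\frac{\alpha_k}{\alpha_{\rm c}}\kappa_mq_m-\alpha_k(p_m+\hat h_m),\qquad q_m^+=\lambda_mq_m+\kappa_m(p_m+\hat h_m). \tag{17}$$
Set $U_m=(p_m+q_m)/\sqrt2$, $V_m=(p_m-q_m)/\sqrt2$ and $\beta_m=\eta|p_m|+\eta|q_m|+|\hat h_m|$. Then
$$|U_m^+-(\lambda_m+\kappa_m)U_m|+|V_m^+-(\lambda_m-\kappa_m)V_m|\le C|\kappa_m|\beta_m. \tag{18}$$
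Define $X,Y\ge0$ by
$$X^2=|U_1|^2+|U_{-1}|^2,\qquad Y^2=|p_0|^2+\sum_{m\ne0,\pm1}|U_m|^2+\sum_{m\ne0}|V_m|^2.$$
Parseval's identity gives
$$|\hat h_0|^2+\sum_{m\ne0}\beta_m^2\le C\eta^2(X^2+Y^2). \tag{19}$$

**Step 2.** For $m=\pm1$, we have $\lambda_m=1+\mathcal O(1/n)$ and $\kappa_m=2\delta e^{\mathrm im(\pi/(2n)-\pi/4)}$. Since $\delta=\mathcal O(n^{-2})$,
$$|\lambda_m\pm\kappa_m|^2=1+\big(-2\pm2\sqrt2+\mathcal O(1/n)\big)\delta.$$
For small $\eta$, and hence large $n$, this gives $|\lambda_m+\kappa_m|\ge1+0.4\delta$ and $|\lambda_m-\kappa_m|\le1-\delta/5$.

For $m\ne0,\pm1$, we have $\varrho_m\ge2\cos(\pi/n)\ge1.9$, so
$$|\lambda_m|+|\kappa_m|\le1-\delta\varrho_m^2+2\delta\sqrt{\varrho_m}\le1-\delta\varrho_m^2/5.$$
Thus every $U_m$ or $V_m$ counted in $Y$ has a multiplier of modulus at most $1-d_m$, where $d_m=\delta\varrho_m^2/5\in(0,1)$. By convexity, for $z\ge0$,
$$\big((1-d_m)z+C|\kappa_m|\beta_m\big)^2\le z^2+C^2\frac{|\kappa_m|^2}{d_m}\beta_m^2\le z^2+20C^2\delta\beta_m^2.$$
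The zero mode satisfies $p_0^+=(1-\alpha_k)p_0-\alpha_k\hat h_0$, so $|p_0^+|^2\le|p_0|^2+C\delta|\hat h_0|^2$. With (18) and (19), these estimates give
$$X^+\ge(1+0.4\delta)X-C\eta\delta\sqrt{X^2+Y^2},\qquad (Y^+)^2\le Y^2+C\eta^2\delta(X^2+Y^2).$$
For sufficiently small $\eta$, therefore,
$$Y\le2X\quad\Longrightarrow\quad X^+\ge(1+\delta/3)X\ \text{ and }\ Y^+\le2(1+\delta/3)X\le2X^+. \tag{20}$$

**Step 3.** At time $k_0+1$ only the modes $m=\pm1$ are nonzero. There $p_m=-\alpha_{k_0}t\hat\phi_m$ and $q_m=\kappa_mt\hat\phi_m$, with $|\hat\phi_m|=1/\sqrt2$. Since $|p_m|\le2\pi\eta|q_m|$, we have $X\ge\delta|t|$ and $Y\le2X$ for small $\eta$.

Iterating (20), at time $k_1-1$ we obtain
$$X\ge\delta|t|(1+\delta/3)^{N-3}\ge c\,\delta|t|e^{\delta N/4}.$$
Solving the first equation of (17) for $q_{\pm1}$ shows that, at the same time,
$$X\le C\delta^{-1}\max\{\|\Delta x_{k_1-1}\|,\|\Delta x_{k_1}\|\}.$$
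The last two inequalities prove the lemma. ∎

## Appendix C. Verification of Assumption 2

Condition (i) gives
$$\|B^t-B^{t-1}\|\le3Me^{-t/\tau}\le3M\sqrt{\tau/t}\,e^{-t/(2\tau)},$$
which is (ii) with $s=2$ and constant $3M$. Pairs in $\mathcal W_2(\tau)$ satisfy (i) with $u=v=\mathbf 1$ and $M=1$.

For a pair in $\mathcal W_{3/2}(\tau)$, we use the standard binomial estimate for lazy chains. Write $B=(I+Q)/2$, where $Q$ is doubly stochastic and hence $\|Q\|\le1$. Let $\pi_j$ be the binomial probabilities with parameters $t-1$ and $1/2$, extended by zero. Then
$$D_t=\frac12\sum_{j\ge0}(\pi_{j-1}-\pi_j)Q^j.$$
By unimodality, $\|D_t\|\le\max_j\pi_j\le t^{-1/2}$. Since $D_t=(B^{\lfloor t/2\rfloor}-B_\infty)D_{\lceil t/2\rceil}$, we obtain $\|D_t\|\le2t^{-1/2}e^{-t/(2\tau)}$. This is (ii) with $s=3/2$. ∎
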